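# How Far Progressive Expressiveness Goes: A Depth Barrier for Parallel SetGNNs with Local Encoders, and WL Simulation with Six Leaves per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Härtel, Shah and Akoglu replace the ordered tuples of the Weisfeiler-Leman (WL) test by sets of at most $k$ nodes with at most $c$ connected components. We study what this hierarchy reaches as $k$ and $c$ grow.

First, we prove a lower bound that holds at all orders at once. For every $T$ and $L$, we construct two connected colored graphs that no $T$-layer parallel SetGNN with a radius-$L$ base encoder distinguishes, even if it uses every node subset. Order $(3,2)$ distinguishes them with more layers, and so does a single sequential layer of large order.

Second, we consider exact initial colors and unbounded depth. After six colored leaves are attached to each node, SetWL of an order depending only on $j$ distinguishes every pair of graphs that $j$-WL distinguishes. Our bound on the order is a tower in $j$, and is singly exponential for bounded degree. No fixed number of leaves gives such a theorem for relations of all arities. The case of graphs without added leaves is not settled here.

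## 1 Introduction

Message passing networks are bounded by the 1-WL test [2, 3]. Higher-order networks escape this bound by computing on tuples of nodes, and they come with a guarantee: raising the order climbs the WL hierarchy and eventually gives universality [5]. The cost is that every ordering of a group of nodes needs its own state.

Zhao et al. [1] keep one state per unordered set. Their test, $(k,c)(\leq)$-SetWL, gains power as the set size $k$ and the number of components $c$ increase. Their network, $(k,c)(\leq)$-SetGNN, matches the test provided that its base encoder separates all graphs on at most $k$ nodes [1, Thm. 6].

This leaves two questions. The encoder used in practice is a GIN of fixed depth, which violates that hypothesis for large $k$. Can a larger order make up for it? Moreover, the lower bound on expressiveness in [1, Thm. 2] exhibits, for each $k\ge3$, one pair of graphs on which unordered refinement beats $(k-1)$-WL. Does some order distinguish *all* the pairs that a given level of WL distinguishes?

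**Present Work.** **First**, we show that order cannot replace depth in the parallel network with a local encoder (Sec. 3). For each depth and encoder radius, one pair of graphs defeats every $k$, every $c$ and every choice of weights. The same pair shows that the advantage of sequential message passing [1, Thm. 7] cannot be offset by any fixed number of parallel layers at any order.

**Second**, we answer the other question positively for all graphs, after attaching six leaves to every node (Secs. 4.1–4.2). Writing a tuple position in binary would take about $\log_2 j$ leaves. Our number does not depend on $j$, because we store the ordering in the surrounding graph.

**Third**, we show that no constant number of leaves works for relations of arbitrary arity (Sec. 4.3).

## 2 Related Work

**Unordered higher-order GNNs.** Morris et al. [3] introduced networks on $k$-sets. SpeqNets [9] restrict the number of components but retain tuples. Zhao et al. [1] conjecture that removing order and repetition loses no power at the same $k$. We study the different question of what is reached when $k$ may grow. We know of no earlier simulation of every WL level, on all graphs, by unordered sets with a fixed number of auxiliary nodes per node.

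**Subgraphs and random colors.** Reconstruction GNNs [6] and ESAN [7] pool over subgraphs. The closest lower bound to ours is by Nerem et al. [8], who show that networks with random colors from a fixed palette can need exponentially many trials. Their obstruction is that informative colorings are rare. Ours needs bounded depth, but gives exact equality after all subsets are enumerated and exchange messages.

Our construction borrows the movable twist of Cai, Fürer and Immerman [4]. It also uses the classical fact that alternating and symmetric groups have the same orbits on colorings with few colors (see [19]). Theorem 5 is in the spirit of Pouzet's non-reconstructible relations [18].

**Symmetry breaking.** Distinguishing colorings [10] destroy all automorphisms of a graph. Results on two colors, or on small color classes, need hypotheses on the graph or its group [11, 12, 13]. Theorem 3 needs none. It controls the automorphisms of a bounded *induced subgraph*, and tolerates those that are harmless. Its proof uses cut-rank [14] and the rank formula for mixed matrices [16, 17]. Representing a cut by a basis in a pebble game appears in Grohe and Neuen [15].

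## 3 A barrier at every order: parallel SetGNN with a local encoder

We recall the models (Sec. 3.1), construct the graphs (Sec. 3.2), and compare the two message passing schedules (Sec. 3.3). All proofs are in the Appendix.

**Notation:** Graphs are finite, nonempty, simple, undirected and node-colored. Isomorphisms preserve colors. We write $[m]=\{1,\dots,m\}$, $G[S]$ for an induced subgraph, $N(v)$ for a neighborhood, and $\{\!\{\cdot\}\!\}$ for a multiset. The tuple $\bar u[w/i]$ is $\bar u$ with entry $i$ replaced by $w$.

### 3.1 Preliminaries: Tuple and Set Refinement

We use the conventions of [1]. The test $j$-WL initially colors each $j$-tuple by its atomic type. The color $\mathrm{wl}^{t+1}(G,\bar u)$ records $\mathrm{wl}^{t}(G,\bar u)$ and, for each $i\in[j]$, the multiset $\{\!\{\mathrm{wl}^t(G,\bar u[w/i]):w\in V(G)\}\!\}$.

The supernodes of $(k,c)(\leq)$-SetWL are the nonempty sets $S$ with $|S|\le k$ such that $G[S]$ has at most $c$ components. The case $c=k$ is called $k(\leq)$-SetWL. The initial color of $S$ is the isomorphism type of $G[S]$. Its *right* and *left* neighbors are the supernodes obtained by adding or deleting a node. In one iteration, each set first aggregates from its right neighbors. It then aggregates the old and intermediate states of its left neighbors. A test distinguishes two graphs if their color histograms differ at some iteration.

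The *parallel* network $(k,c)(\leq)$-SetGNN follows the same schedule from the initial states $\mathrm{BaseGNN}(G[S])$, and finally pools all states. A layer of the *sequential* network SetGNN$^*$ sweeps from size $k$ down to size $1$ and back, using each new state immediately.

The **$L$-profile** of a graph is a multiset with one entry per connected component. That entry is the multiset of isomorphism types of the rooted radius-$L$ balls in the component. An encoder is **$L$-local** if its output is a function of the $L$-profile. This includes every $L$-layer GIN, with or without the component-wise initialization of [1, Sec. 4.3].

### 3.2 From Subsets to Permutations: Hiding a Parity

Given $L\ge1$ and $T\ge0$, put
$$\ell=4^T(2L+1),\qquad m=2^\ell+1 .$$

The **wall** has nodes $(p,i)$ for $p\in[\ell]$ and $i\in[m]$. The nodes with first coordinate $p$ form a clique of color $p$, called *slice* $p$. Each $(p,i)$ with $p<\ell$ is also adjacent to $(p+1,i)$, so $m$ parallel *strands* cross the wall.

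We attach a **cap** to each end of the wall.

- For a permutation $\sigma$ of $[m]$, a left gadget has a hub $x_\sigma$ and spokes $x_{\sigma,1},\dots,x_{\sigma,m}$. The spoke $x_{\sigma,i}$ has color $(\mathrm{left},i)$ and is adjacent to $x_\sigma$ and $(1,\sigma(i))$.
- For a permutation $\tau$, a right gadget has a hub $y_\tau$ and spokes $y_{\tau,i}$. The spoke $y_{\tau,i}$ has color $(\mathrm{right},i)$ and is adjacent to $y_\tau$ and $(\ell,\tau(i))$.

Left and right hubs receive two further colors. The graph $G_{L,T}$ has a gadget for every even permutation at both ends. The graph $H_{L,T}$ uses the even permutations on the left and the odd ones on the right. Both are connected and have $\ell m+(m+1)!$ nodes.

**Theorem 1.** *Let $L\ge 1$ and $T\ge0$. For all $k$ and $c$, every parallel $(k,c)(\leq)$-SetGNN with at most $T$ layers and an $L$-local base encoder has the same output on $G_{L,T}$ and $H_{L,T}$.*

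Every subset meets some two strands in the same pattern. Crossing these strands changes the parity of the right cap, and the crossing can be moved away from each node that the network adds or deletes. The theorem places no restriction on width, precision or activation functions.

### 3.3 Parallel versus Sequential Message Passing

The two graphs are easy for other members of the same family.

**Theorem 2.** *With a one-layer GIN as base encoder and suitable weights, $G_{L,T}$ and $H_{L,T}$ are distinguished by*

1. *the parallel $(3,2)(\leq)$-SetGNN with $2\ell+3$ layers, and*
2. *the sequential $(k,1)(\leq)$-SetGNN$^*$ with one layer, where $k=m(\ell+2)+2$.*

Thus, with a local encoder, the union of all orders at a fixed parallel depth does not contain order $(3,2)$ at unbounded depth. Nor does it contain the one-layer sequential models. The encoder hypothesis in [1, Thm. 6] therefore cannot be traded for a larger order: SetWL with $k=|V(G_{L,T})|$ separates our pair at initialization.

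The graphs have size triply exponential in $T$ for fixed $L$, so this is a qualitative barrier. It does not apply to the sequential model used in the experiments of [1].

## 4 Reaching every WL level: SetWL with six leaves per node

We now allow exact initial colors and arbitrarily many iterations.

### 4.1 From Tuples to Markers: Storing an Ordering with Seven Labels

A **labeled set** in $G$ is a pair $(M,\lambda)$, where $M\subseteq V(G)$ and $\lambda$ assigns each node of $M$ one of the seven nonempty subsets of $[3]$. Its **anchor** is $A=\lambda^{-1}([3])$. Let $\mathrm{Aut}(M,\lambda)$ be the group of label-preserving automorphisms of $G[M]$.

We call $(M,\lambda)$ a **marker** if there is a **core** $C$, with $A\subseteq C\subseteq M$, such that every $\alpha\in\mathrm{Aut}(M,\lambda)$ satisfies
$$\alpha(C)=C,\qquad \alpha(N(v)\cap C)=N(v)\cap C\quad\text{for all }v\in V(G)\setminus C. \tag{1}$$

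By (1), the map equal to $\alpha$ on $C$ and to the identity elsewhere is an automorphism of $G$. A marker therefore orders its anchor up to true symmetries of the graph. Some such ambiguity is unavoidable, as complete graphs show.

Fix $j$, and define $n_0=j$ and $n_{i+1}=n_i+2^{j+n_i}$.

**Theorem 3.** *In every graph, every nonempty set of at most $j$ nodes is the anchor of a marker with at most $n_{j+1}$ nodes. In a graph of maximum degree at most $\Delta$, the bound can be replaced by $2^j(\Delta+2)^{j+1}$.*

### 4.2 From Markers to Sets: Removing Labels

Let $G^+$ be obtained by attaching to every node $v$ six leaves $v^{\rho,b}$, where $\rho\in[2]$ and $b\in[3]$. The leaf $v^{\rho,b}$ has a new color $(\rho,b)$. We call $\rho$ its *register*. A plain subset of $G^+$ can store two overlapping markers, one in each register.

**Theorem 4.** *Let $j\ge2$ and $k\ge 8n_{j+1}$. If $j$-WL distinguishes graphs $G$ and $H$, then $k(\leq)$-SetWL distinguishes $G^+$ and $H^+$. If $G$ has maximum degree at most $\Delta$, then $k\ge 2^{j+3}(\Delta+2)^{j+1}$ suffices.*

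The preprocessing is deterministic, respects isomorphisms, and is the same for every $j$. The theorem allows twins and any other local symmetries.

### 4.3 From Graphs to Relations: A Limit of the Simulation

Both tests extend to relational structures, using atomic types and induced substructures. Leaves are attached by a new binary relation.

**Theorem 5.** *Let $r\ge0$, $m=2^{r+1}+1$ and $q\ge3$. There are two structures on $n=qm$ elements, each with one relation of arity $2m$, that $3m$-WL distinguishes. After $r$ colored leaves are attached to each element, $k(\leq)$-SetWL fails to distinguish them for every $k<n$.*

## 5 Conclusion

The reach of set refinement depends on more than its order. At a fixed parallel depth with a local encoder, even the full lattice of subsets is incomplete. With exact initial colors, unbounded depth and six leaves per node, bounded sets recover each level of WL on all graphs. We have not determined whether the leaves can be removed on graphs, or whether a polynomial order suffices in Theorem 4.

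## A Appendix

### A.1 Proof of Theorem 1

Write $G=G_{L,T}$ and $H=H_{L,T}$. For every node subset $S$ of either graph, let $\chi^0(S)$ be the $L$-profile of its induced subgraph. Define
$$\chi^{t+1}(S)=\big(\chi^t(S),\{\!\{\chi^t(S\,\triangle\,\{v\}):v\in V\}\!\}\big),$$
where $V$ is the node set of that graph.

The profile determines the size and the number of components. It therefore determines which sets are supernodes, and whether a neighbor is a left or a right neighbor. Each parallel layer makes two aggregation steps. By induction, the state of a supernode after $t$ layers is a function of $\chi^{2t}$. It suffices to find a bijection between the subsets of $V(G)$ and those of $V(H)$ that preserves $\chi^{2T}$.

Give height $0$ to the left cap, height $p$ to slice $p$, and height $\ell+1$ to the right cap. An edge changes height by at most one.

Fix a transposition $\theta=(a\ b)$ of $[m]$. For $p\in[\ell]$, define a bijection $f_p:V(G)\to V(H)$. It is the identity at heights at most $p$. Above that height it acts by
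$$(p',i)\mapsto(p',\theta(i)),\qquad y_\tau\mapsto y_{\theta\tau},\qquad y_{\tau,i}\mapsto y_{\theta\tau,i}.$$
It preserves colors, and it preserves adjacency and non-adjacency except between heights $p$ and $p+1$.

Call $S$ *symmetric on* an interval $I\subseteq[\ell]$ if $(p,a)\in S\Leftrightarrow(p,b)\in S$ for all $p\in I$. In that case $f_p(S)$ is the same set for all $p\in I$.

**Lemma 1.** *Suppose $S$ is symmetric on an interval $I$ of $2^t(2L+1)$ slices, and let $S'=f_p(S)$ for $p\in I$. Then $\chi^t(S)=\chi^t(S')$.*

*Proof.* For $t=0$, write $I=\{p,\dots,p+2L\}$ and $g=f_{p+L}$. We first compare the ball around $v\in S$ in $G[S]$ with the ball around $g(v)$ in $H[S']$.

- If $v$ has height at most $p+L$, both balls lie at heights at most $p+2L$. There $f_{p+2L}$ is an isomorphism, and it sends $v$ to $g(v)$.
- Otherwise both balls lie at heights above $p$. There $f_p$ is an isomorphism, and it sends $v$ to $g(v)$.

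So $g$ preserves ball types.

Next, $g$ can change adjacency only between slices $p+L$ and $p+L+1$. The sets $S$ and $S'$ have the same parts in these slices, and each part is a clique or empty. The two parts are joined by an edge in $G[S]$ exactly when they are joined in $H[S']$. Hence $g$ maps components onto components, and the profiles agree.

For the step from $t$ to $t+1$, split $I$ into a lower half $I_1$ and an upper half $I_2$, and put $p=\max I_1$. The induction hypothesis for $I_1$ gives $\chi^t(S)=\chi^t(S')$. We claim that every node $v$ satisfies
$$\chi^t(S\,\triangle\,\{v\})=\chi^t(S'\,\triangle\,\{f_p(v)\}).$$
If $v$ has height above $p$, then $S\triangle\{v\}$ is symmetric on $I_1$, and the induction hypothesis applies with $f_p$. Otherwise it is symmetric on $I_2$. The hypothesis then applies with any $p'\in I_2$, because $f_{p'}(S)=S'$ and $f_{p'}(v)=f_p(v)$. Since $f_p$ is a bijection, the step follows. ∎

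There are $m>2^\ell$ strands. Thus every $S\subseteq V(G)$ is symmetric on all of $[\ell]$ for some pair $a<b$. Choose the lexicographically first pair, and send $S$ to $f_1(S)$ for that pair.

This map leaves the wall part of $S$ unchanged, and the pair depends only on that part. For each fixed wall part, it is a bijection between the possible cap parts. It is therefore a bijection on all subsets. Since $\ell=2^{2T}(2L+1)$, Lemma 1 shows that it preserves $\chi^{2T}$. ∎

### A.2 Proof of Theorem 2

Only finitely many inputs occur, so all aggregations, updates and readouts can be chosen injective on them [2]. The base encoder then determines the number of nodes of each color, and the number of edges between each two colors.

**(1)** After one layer, the state of $\{x_\sigma,(1,a)\}$ determines $\sigma^{-1}(a)$. This index is read from the color of the unique spoke adjacent to both nodes.

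Suppose the states of the pairs $\{x_\sigma,(p,a)\}$ determine $\sigma^{-1}(a)$. Two more layers pass this value to $\{x_\sigma,(p+1,a)\}$ through the triple $\{x_\sigma,(p,a),(p+1,a)\}$. Colors and edge counts identify the relevant neighbor in both steps. Hence the value reaches slice $\ell$ after $2\ell-1$ layers.

In the same way, two more layers let $\{x_\sigma,y_{\tau,i}\}$ determine whether $\sigma(i)=\tau(i)$. Two further layers let $\{x_\sigma,y_\tau\}$ count such indices. All sets used have at most three nodes and two components. The count equals $m$ for some pair of hubs in $G$, and for none in $H$.

**(2)** Consider chains $S_1\subset\dots\subset S_k$ of connected sets with $|S_i|=i$. After the downward sweep, the state of a singleton determines the sequences of base encodings along all chains that start there. The upward sweep can retain this information. So it suffices to give a chain in $G$ whose sequence does not occur in $H$.

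Start with $x_{\mathrm{id}}$. For $i=1,\dots,m$, add
$$x_{\mathrm{id},i},\ (1,i),\ \dots,\ (\ell,i),\ y_{\mathrm{id},i}$$
in this order. Insert $y_{\mathrm{id}}$ immediately after $y_{\mathrm{id},1}$. All prefixes are connected, and the last has $k$ nodes.

Suppose a chain in $H$ has the same color and edge counts at every step. Let its hubs be $x_\sigma$ and $y_\tau$. The final edge counts force its spokes to be $x_{\sigma,i}$ and $y_{\tau,i}$.

We show by induction on $i$ that phase $i$ adds strand $\sigma(i)$ and that $\tau(i)=\sigma(i)$. The node added in slice 1 is adjacent to $x_{\sigma,i}$, so it is $(1,\sigma(i))$. Each later wall node has a chosen neighbor in the preceding slice. The earlier strands are already complete, so the new node continues strand $\sigma(i)$.

When $y_{\tau,i}$ is added, it has a chosen neighbor in slice $\ell$. Thus $\tau(i)\in\{\sigma(1),\dots,\sigma(i)\}$, and injectivity gives $\tau(i)=\sigma(i)$. We obtain $\sigma=\tau$, although their parities differ. ∎

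### A.3 Proof of Theorem 3

We use two standard facts about a matrix $X$ and its submatrices $X[I,J]$.

**Rank formula** [16, 17]. Suppose each entry of $X$ is a real number or an indeterminate, and no indeterminate occurs twice. Then the rank of $X$ over the field of rational functions is the minimum of
$$\operatorname{rk}X[I,J]+\#\{\text{rows outside }I\}+\#\{\text{columns outside }J\}$$
over all possibly empty submatrices $X[I,J]$ that contain no indeterminate.

**Submodularity** [14, 16]. For all row sets $I,I'$ and column sets $J,J'$,
$$\operatorname{rk}X[I,J]+\operatorname{rk}X[I',J']\ge\operatorname{rk}X[I\cap I',J\cup J']+\operatorname{rk}X[I\cup I',J\cap J'].$$

Fix the intended anchor $A$. The *trace* of a node $v$ on a set $U$ is $N(v)\cap U$, which we identify with its indicator vector.

Let $U\supseteq A$, and let $\Sigma$ be a finite family of vectors in $\mathbb R^U$. For $A\subseteq C\subseteq U$, let $W(C;U,\Sigma)\subseteq\mathbb R^C$ be the span of

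- the traces on $C$ of the nodes of $U\setminus C$, and
- the restrictions to $C$ of the vectors in $\Sigma$.

Put
$$\kappa(U,\Sigma)=\min_{A\subseteq C\subseteq U}\dim W(C;U,\Sigma).$$

Let $X(U,\Sigma)$ be the matrix with rows indexed by $U$ and the following columns. For each $y\in U\setminus A$, take the trace of $y$ on $U$ and put an indeterminate $z_y$ in row $y$. Then append the vectors of $\Sigma$.

**Lemma 2.** $\operatorname{rk}X(U,\Sigma)=|U\setminus A|+\kappa(U,\Sigma)$.

*Proof.* Adding a row to $I$ or a column to $J$ cannot increase the expression in the rank formula. So only maximal submatrices without indeterminates matter. These have rows $C$ and columns $(U\setminus C)\cup\Sigma$, for some $A\subseteq C\subseteq U$. Such a submatrix has rank $\dim W(C;U,\Sigma)$. It omits $|U\setminus C|$ rows and $|C\setminus A|$ columns, which total $|U\setminus A|$. ∎

**Step 1: growing the region.** The *classes over $U$* partition $V(G)\setminus U$ by trace on $U$. Call a class *small* if it has fewer than $2^j$ nodes, and *large* otherwise. Let $U_0=A$, and obtain $U_{i+1}$ from $U_i$ by adding all small classes over $U_i$. Let $\Gamma_i$ be the set of traces of all classes over $U_i$.

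We choose vectors $s_i\in\Gamma_i$, extended by zero to larger regions. Writing $\Sigma_i=\{s_0,\dots,s_{i-1}\}$, we maintain
$$\kappa(U_i,\Sigma_i)=i .$$
This holds for $i=0$. If $\kappa(U_i,\Sigma_i\cup\Gamma_i)=i$, we stop. Otherwise, by Lemma 2, a single column $s_i\in\Gamma_i$ raises the rank, so $\kappa(U_i,\Sigma_{i+1})=i+1$. Let $K_i$ be the class with trace $s_i$.

Passing from $U_i$ to $U_{i+1}$ cannot decrease $\kappa$: the matrix defining $W(C;U_{i+1},\Sigma_{i+1})$ contains the one defining $W(C\cap U_i;U_i,\Sigma_{i+1})$. Also $\kappa(U,\Sigma)\le|\Sigma|$, by taking $C=U$. So the invariant is maintained.

Taking $C=A$ gives $\kappa\le j$. The process therefore stops at some $r\le j$. Write $U=U_r$, $\Sigma=\Sigma_r$ and $\Gamma=\Gamma_r$. Then
$$|\Sigma|=\kappa(U,\Sigma)=\kappa(U,\Sigma\cup\Gamma)=r. \tag{2}$$

Let $M$ consist of $U$ and $\min(|K|,2^j)$ nodes from each class $K$ over $U$. There are at most $2^{|U_i|}$ classes over $U_i$, so $|M|\le n_{j+1}$.

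If the degree is at most $\Delta$, then at most $\Delta|U_i|$ outside nodes have a nonempty trace on $U_i$. Each enlargement then takes size $x$ to at most $(\Delta+1)x+2^j$. This gives $|M|\le2^j(\Delta+2)^{j+1}$.

Finally, let $K$ be a class over some $U_i$ with $i\le r$. Either $K\subseteq M$, or $K$ contains a class over $U$ from which we kept $2^j$ nodes. Consequently,
$$K\cap M\neq\emptyset,\qquad K\text{ is small}\iff|K\cap M|<2^j. \tag{3}$$

**Step 2: choosing the labels.** For each small $K_i$, mark one of its nodes red. Then, for each large $K_i$, mark $2^i$ previously unmarked nodes of $K_i\cap M$ blue. Fewer than $2^j$ nodes are marked in total, so (3) makes this possible.

By (2) and Lemma 2, $X(U,\Sigma)$ has full column rank. Choose a nonzero maximal minor. It is multilinear in the $z_y$, so it is nonzero for some assignment
$$z_y\in\{|U|,\,|U|+1\}\qquad(y\in U\setminus A).$$
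Fix this assignment and call the resulting real matrix $X$. Its columns are independent. For each $Z\subseteq U\setminus A$, the block $X[Z,Z]$ is strictly diagonally dominant, and hence invertible.

Give the nodes of $A$ the label $[3]$. Every other node of $M$ records its mark (red, blue or none) and one bit. On $U\setminus A$ the bit specifies $z_y$, and on $M\setminus U$ it is zero. These six possibilities use the six remaining labels.

**Step 3: the vectors $s_i$ are fixed.** Let $\alpha\in\mathrm{Aut}(M,\lambda)$. It preserves $U_0=A$. If it preserves $U_i$, then it permutes the sets $K\cap M$, where $K$ ranges over the classes over $U_i$. For $i<r$, (3) then shows that it preserves $U_{i+1}$. Thus $\alpha$ preserves $U_0,\dots,U_r$ and permutes $\Gamma$.

If $K_i$ is small, its red node is the only red node in $U_{i+1}\setminus U_i$. So $\alpha$ fixes that node, and hence its trace $s_i$.

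If $K_i$ is large, count the blue nodes in each class over $U_i$. The nodes marked for indices below $i$ contribute fewer than $2^i$. Those marked for an index $i'>i$ all lie in one class over $U_i$, and contribute a multiple of $2^{i+1}$. Thus $K_i$ is the only class whose blue count has binary digit $1$ in position $i$. Again $\alpha$ fixes $s_i$.

**Step 4: finding the core.** The function $C\mapsto\dim W(C;U,\Sigma\cup\Gamma)$ is submodular, so its minimizers are closed under intersection. Let $C$ be the least minimizer. By Step 3 the function is invariant under every $\alpha\in\mathrm{Aut}(M,\lambda)$. Therefore $\alpha(C)=C$.

Put $W=W(C;U,\Sigma\cup\Gamma)$ and $Z=U\setminus C$. By (2), $\dim W=r$. The space $W$ contains the trace on $C$ of every node of $G$ outside $C$. For $s\in\Sigma$, define
$$\hat s=s-X[U,Z]\,X[Z,Z]^{-1}\,s|_Z ,$$
with $\hat s=s$ if $Z$ is empty.

These $r$ vectors are independent, because the columns of $X$ are independent. They vanish on $Z$, so their restrictions to $C$ are independent too. These restrictions lie in $W$, and hence form a basis of $W$.

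The map $\alpha$ preserves $C$, $Z$, adjacency and the values $z_y$, and it fixes each $s\in\Sigma$. It therefore fixes each $\hat s$. So $\alpha$ acts trivially on $W$, which proves (1). ∎

### A.4 Proof of Theorem 4

Let $n^*$ be the applicable bound in Theorem 3, so that $k\ge8n^*$. Assume that $k(\leq)$-SetWL does not distinguish $G^+$ and $H^+$.

Write $S\equiv S'$ if two sets have the same color at every iteration. Refinement on the two graphs stabilizes, so every supernode of $G^+$ is equivalent to one of $H^+$. Equivalent sets induce isomorphic subgraphs.

**Lemma 3.** *If $S\equiv S'$, then $S$ and $S'$ have equally many supersets in each equivalence class, and equally many subsets in each class.*

*Proof.* The update rule gives this for size difference one. Iterating gives equal numbers of chains of $d$ additions, or of $d$ deletions, that end in a given class. Each endpoint is reached by exactly $d!$ chains. ∎

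Encode a labeled set in register $\rho$ by
$$\mathrm{enc}_\rho(M,\lambda)=M\cup\{v^{\rho,b}:v\in M,\ b\in\lambda(v)\}.$$
This set has at most $4|M|$ nodes.

Call a set $J$ *closed* if it contains the parent of each added leaf that it contains. For closed $J$, let $J_\rho$ consist of its leaves in register $\rho$ and their parents. Both notions are preserved by isomorphisms of induced subgraphs.

**Lemma 4.** *Let $J$ be closed, and let $\psi:J\to J'$ be an isomorphism of induced subgraphs. If $Q\subseteq J'$ induces a subgraph isomorphic to that of $J_\rho$, then $Q=\psi(J_\rho)$.*

*Proof.* The set $Q$ has as many leaves in register $\rho$ as $J'$ does, so it contains them all. It is closed, so it contains $J'_\rho=\psi(J_\rho)$. The two sets have equal size. ∎

Now let $(M,\lambda)$ be a marker in $G$ with nonempty anchor $A$, core $C$, and $|M|\le n^*$. Put $S=\mathrm{enc}_\rho(M,\lambda)$, and suppose $S\equiv S'$ for a set $S'$ of $H^+$. Then $S'$ encodes a labeled set $(M',\lambda')$ isomorphic to $(M,\lambda)$. Let $\varphi:M\to M'$ be any label-preserving isomorphism. By (1), the set $C'=\varphi(C)$ does not depend on $\varphi$.

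**Lemma 5.** *$(M',\lambda')$ is a marker in $H$ with core $C'$.*

*Proof.* The set $C'$ is invariant under $\mathrm{Aut}(M',\lambda')$. Let $v'\in V(H)\setminus C'$. We find a node $v\in V(G)\setminus C$ and a label-preserving isomorphism $\psi:M\to M'$ such that
$$N(v')\cap C'=\psi(N(v)\cap C).$$

If $v'\in M'$, take $\psi=\varphi$ and $v=\varphi^{-1}(v')$. Otherwise Lemma 3 gives a node $v$ with $S\cup\{v\}\equiv S'\cup\{v'\}$. By Lemma 4, an isomorphism between these sets maps $S$ to $S'$, and hence $v$ to $v'$. Take its restriction to $M$.

Since $\mathrm{Aut}(M',\lambda')=\psi\,\mathrm{Aut}(M,\lambda)\,\psi^{-1}$, condition (1) for $v$ gives condition (1) for $v'$. ∎

**Lemma 6.** *For all such $(M,\lambda)$, $\rho$, $S'$ and $\varphi$, all $\bar u\in A^j$, and all $t\ge0$,*
$$\mathrm{wl}^t(G,\bar u)=\mathrm{wl}^t(H,\varphi(\bar u)).$$

*Proof.* We use induction on $t$, simultaneously for all choices. The case $t=0$ holds because $\varphi$ is an isomorphism. For the step, fix $i\in[j]$. We construct a bijection $g:V(G)\to V(H)$ such that
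$$\mathrm{wl}^t(G,\bar u[w/i])=\mathrm{wl}^t(H,\varphi(\bar u)[g(w)/i])\quad\text{for all }w. \tag{4}$$
Together with the induction hypothesis for $\bar u$ itself, this proves the step.

*The bijection.* Let $\bar\rho$ be the other register. Set $g=\varphi$ on $C$. For $w\notin C$, put
$$R_w=S\cup\{w,w^{\bar\rho,1},w^{\bar\rho,2},w^{\bar\rho,3}\}.$$
Define $R'_{w'}$ from $S'$ in the same way, for $w'\notin C'$.

Suppose a superset of $S'$ is equivalent to $R_w$. By Lemma 4, an isomorphism from $R_w$ to it maps $S$ to $S'$, and hence $C$ to $C'$. So that superset is $R'_{w'}$ for some $w'\notin C'$. The same holds with the two graphs exchanged. By Lemma 3, we can therefore extend $g$ to a bijection with $R_w\equiv R'_{g(w)}$ for all $w\notin C$.

*Changing markers.* Fix $w\in V(G)$. Theorem 3 gives a marker $(\tilde M,\tilde\lambda)$ of size at most $n^*$ whose anchor $\tilde A$ is the set of entries of $\bar u[w/i]$. Put
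$$\tilde S=\mathrm{enc}_{\bar\rho}(\tilde M,\tilde\lambda),\qquad J=S\cup\tilde S .$$
The set $J$ is closed and has at most $8n^*\le k$ nodes. Moreover, $J_\rho=S$ and $J_{\bar\rho}=\tilde S$.

If $w\in C$, use Lemma 3 to choose $J'\supseteq S'$ with $J'\equiv J$. If $w\notin C$, then $R_w\subseteq J$ because $w\in\tilde A$, and we choose $J'\supseteq R'_{g(w)}$ with $J'\equiv J$. Let $\psi:J\to J'$ be an isomorphism.

Lemma 4 gives $\psi(S)=S'$. By Lemma 3, some subset of $J'$ is equivalent to $\tilde S$, and by Lemma 4 that subset is $\psi(\tilde S)$. The induction hypothesis for the new marker now yields
$$\mathrm{wl}^t(G,\bar u[w/i])=\mathrm{wl}^t(H,\psi(\bar u)[\psi(w)/i]). \tag{5}$$

*Restoring the ordering.* Suppose $w\notin C$. The node $g(w)$ has all three of its leaves of register $\bar\rho$ in $J'$. Hence $\psi^{-1}(g(w))\in\tilde A\subseteq A\cup\{w\}$. Since $\psi(A)\subseteq C'$ and $g(w)\notin C'$, it follows that $\psi(w)=g(w)$.

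In either case, $\varphi\psi^{-1}$ restricts to an element of $\mathrm{Aut}(M',\lambda')$. By Lemma 5, the map $\beta$ equal to $\varphi\psi^{-1}$ on $C'$ and to the identity elsewhere is an automorphism of $H$. It sends $\psi(\bar u)$ to $\varphi(\bar u)$. It also sends $\psi(w)$ to $g(w)$, whether or not $w\in C$. Applying $\beta$ to (5) gives (4). ∎

To finish, choose any $\bar u\in V(G)^j$, a marker from Theorem 3 anchored at its entries, and a set of $H^+$ equivalent to its encoding. Lemma 6 gives a tuple $\bar v$ with $\mathrm{wl}^t(G,\bar u)=\mathrm{wl}^t(H,\bar v)$ for all $t$.

The color of one tuple at iteration $t+j$ determines the histogram of all tuple colors at iteration $t$, by replacing positions $1,\dots,j$ in turn. Hence $j$-WL does not distinguish $G$ and $H$. ∎

### A.5 Proof of Theorem 5

Take disjoint copies $B_1,\dots,B_q$ of $[m]$, indexed cyclically. A tuple that lists all elements of one block has a sign. In the first structure, the relation contains $(\bar u,\bar v)$ whenever $\bar u$ lists some $B_p$, $\bar v$ lists $B_{p+1}$, and their signs agree. The second structure is the same, except that it requires opposite signs for $p=q$.

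View the relation as a directed graph on $m$-tuples. The first structure has a closed walk of length $q$, and the second does not. This property is expressible with $3m$ variables: keep the first tuple fixed and reuse two further tuples alternately. Hence $3m$-WL distinguishes the structures [4].

Now attach the leaves. The two structures have a common universe. Let $S$ be a subset of size less than $n$. Some block $B_p$ is not contained in $S$, so it contributes no tuple of the $2m$-ary relation to either induced substructure.

An element together with its leaves can meet $S$ in only $2^{r+1}<m$ ways. In each block $B_{p'}$ with $p<p'\le q$, swap two elements that have the same pattern, together with their leaves. This permutation preserves $S$ and reverses all signs in those blocks. It moves the exceptional link to the link leaving $B_p$, which is empty on $S$. The two substructures induced on $S$ are therefore isomorphic.

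Thus every supernode has the same initial color in both structures. The updates of $k(\leq)$-SetWL depend only on these colors and on inclusion, so the colors agree at every iteration. ∎
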